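\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{Spread, Sums of Products and Benford's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Data covering many orders of magnitude are commonly expected to follow Benford's law. This principle is false in general. We prove it for sums of products, that is, multilinear polynomials with nonnegative coefficients in i.i.d.\ positive random variables. We assume that their law has finite variance and some finite negative moment, and dominates a multiple of Lebesgue measure on some interval. If $Q$ is the largest probability that the sum of products gives to one order of magnitude, then its significand is within $CQ\log^2(e/Q)$ of Benford's law in total variation. The constant does not depend on the number of variables, the total degree or the coefficients. A sequence of such sums therefore becomes Benford in every base if and only if it spreads out. For Weibull inputs the bound improves to $Q\log(e/Q)$, and this order is optimal. We also show that finite variance cannot be replaced by a weaker moment condition. The proof combines Pr\'ekopa's theorem with a dimension-free inequality for conditional power means.
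\end{abstract}

\maketitle

\section{Introduction to Benford's Law and the Spread Principle}

Fix a base $B\ge2$. Each $z>0$ is uniquely an integer power of $B$ times a number $S_B(z)\in[1,B)$, its significand. A positive random variable $Z$ follows Benford's law in base $B$ if
\begin{equation}
\Prob(S_B(Z)\le s)\ =\ \log_B s\qquad(1\le s<B),
\end{equation}
or equivalently if $\log_BZ$ is uniform modulo 1. Newcomb \cite{Ne} and Benford \cite{Ben} found the law empirically, and departures from it are now used to flag fabricated or corrupted data.

Such a test needs a reason to believe that honest data would have been close to Benford. The usual reason is a rule of thumb, which we call the \emph{spread principle}: a quantity distributed over many orders of magnitude is nearly Benford. As a statement about all random variables this is false. If $K$ is uniform on $\{1,\dots,10^6\}$, then $9\cdot10^K$ covers a million orders of magnitude and always begins with a 9.

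Our purpose is to show that this cannot happen for a large class of quantities formed by adding and multiplying independent positive inputs. By a \emph{sum of products} we mean a nonzero polynomial
\begin{equation}\label{eq:sop}
P(x_1,\dots,x_n)\ =\ \sum_{I\subset\{1,\dots,n\}}c_I\prod_{i\in I}x_i,\qquad c_I\ge0.
\end{equation}
Examples are a total of prices times quantities, the balance of an account with random deposits and growth factors, an entry of a product of positive matrices, and the partition function of a directed polymer.

Suppose the inputs are i.i.d., with finite variance, a finite negative moment, and a law that dominates a multiple of Lebesgue measure on some interval. Our main result, Theorem \ref{thm:main}, says that the spread principle then holds uniformly over \emph{all} sums of products, with an error almost linear in the mass of the heaviest order of magnitude. Spread is the only assumption made on the output, and it can be estimated from data without knowing the formula that produced them.

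We discuss earlier work in \S\ref{sec:earlier} and collect our tools in \S\ref{sec:prelim}. The results are stated in \S\ref{sec:results}, and the main ones are proved in \S\ref{sec:proofs}. The appendices prove a criterion for spread and the sharpness statements.

\section{Earlier Explanations of Benford's Law}\label{sec:earlier}

The spread principle is usually traced to Feller \cite{Fe}. Fewster \cite{Few} gives a popular account, and Berger and Hill \cite{BH} explain why it fails. Its rigorous versions assume in addition that $\log Z$ has a regular density. Feller's own calculation, completed by Gauvrit and Delahaye \cite{GD}, takes this density to be unimodal. Pinkham \cite{Pi} and D\"umbgen and Leuenberger \cite{DL} bound the error by the total variation of the density, and \cite{DL} also uses its derivatives; see \cite{Va} for a survey. These theorems do not say why the output of a complicated process should have a regular density.

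A second line of work analyzes particular mechanisms. Miller and Nigrini \cite{MN} treat products of independent variables, and Jang, Kang, Kruckman, Kudo and Miller \cite{JKKKM} treat chains of scale families. In both cases the Fourier coefficients of $\log_BZ$ modulo 1 factor. This structure is lost as soon as products are added together.

We start from the paper of Cuff, Lewis and Miller \cite{CLM}. Because the spread principle is flawed, they study one important family instead. They express the Fourier coefficients of a Weibull variable through the Gamma function, and find a close fit to Benford's law when the shape parameter is small, which is when the variable is spread out. So the principle does hold within their family, and we ask how far beyond it the principle survives. The feature of the Weibull that we use first is that its logarithm has a log-concave density. We then show that it suffices for each input to contain a small log-concave piece.

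Splitting a smooth piece off each input is a classical device. Nourdin and Poly \cite{NP} and Bally and Caramellino \cite{BC} use it to prove total variation estimates for polynomials in independent variables. They allow coefficients of either sign, but their estimates depend on the total degree. We need estimates that do not, since long products are a main source of spread. Our key inequality, Proposition \ref{prop:key}, provides this. Its form and its inductive proof are modeled on Maurey's convex property $(\tau)$ \cite{Mau} and on reverse hypercontractivity \cite{Bo,MOS}.

\section{Mathematical Preliminaries}\label{sec:prelim}

Throughout, $B\ge2$ is real, $\log$ is the natural logarithm, and $\bX=(X_1,\dots,X_n)$.

\begin{enumerate}
\item The total variation distance is $\dtv(Y,Y')=\sup_A|\Prob(Y\in A)-\Prob(Y'\in A)|$, the supremum being over Borel sets. For $Z>0$ and $\Theta$ uniform on $[0,1)$, the deviation from Benford's law is
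$$\Delta_B(Z)\ =\ \dtv(\log_BZ\bmod1,\ \Theta).$$
It bounds the error in the probability of every event defined by the digits of $Z$.

\item The mass of the heaviest order of magnitude is
$$Q_B(Z)\ =\ \sup_{x>0}\Prob(x\le Z\le Bx).$$
A sequence $Z_k$ \emph{spreads out} if $Q_B(Z_k)\to0$. This does not depend on $B$, as $Q_B$ is nondecreasing in $B$ and $Q_{B^m}\le mQ_B$.

\item A positive random variable $X$ satisfies \emph{Doeblin's condition} if its law dominates a positive multiple of Lebesgue measure on some interval. It is \emph{admissible} if in addition $\E X^2<\infty$ and $\E X^{-\lambda}<\infty$ for some $\lambda>0$. For example, it is enough to have finite variance and a density that is bounded near $0$ and is continuous and positive at one point. Atoms, gaps and singular parts are allowed.

\item A function $R:(0,\infty)^n\to(0,\infty)$ is \emph{multiplicatively convex} if $\log R(e^{y_1},\dots,e^{y_n})$ is convex in $y$. The class contains the monomials, and is closed under products, maxima, positive powers and (by H\"older's inequality) sums. In particular it contains every nonzero polynomial with nonnegative coefficients.

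\item For a positive random variable $Y$ and $p\ne0$, the power mean is $\|Y\|_p=(\E Y^p)^{1/p}$.
\end{enumerate}

We reach Benford's law through approximate scale invariance (see \cite{Hi} for exact scale invariance). If $\Theta$ is uniform on $[0,1)$ and independent of $Z$, then $B^\Theta Z$ is exactly Benford. Averaging over $\Theta$ gives
\begin{equation}\label{eq:scale}
\Delta_B(Z)\ \le\ \sup_{1\le c\le B}\dtv(Z,cZ).
\end{equation}

We also use the reverse Minkowski inequality. Let $p\le1$, $p\neq 0$, and let $H=\int Y_v\,d\mu(v)$ be an average of positive random variables, with $0<\E H^p<\infty$. Then
\begin{equation}\label{eq:mink}
\int\|Y_v\|_p\,d\mu(v)\ \le\ \|H\|_p .
\end{equation}
Indeed, comparing the means of orders $p$ and $1$ of $Y_v/H$ under the weight $H^p/\E H^p$ gives $\|Y_v\|_p/\|H\|_p\le\E[Y_vH^{p-1}]/\E H^p$, and the right side averages to $1$. In particular, a mean of order $p\le1$ of positive concave functions is concave.

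Our last tool is the following result from \cite{Pre}.

\begin{thm}[Pr\'ekopa]\label{thm:prekopa}
If $h:\R^m\times\R\to[0,\infty)$ is log-concave and $\int h(v,t)\,dv$ is finite for each $t$, then this integral is a log-concave function of $t$.
\end{thm}

Let $V$ have a log-concave density $p$ on $\R^m$, and let $f$ be convex. Taking $h(v,t)=p(v)1_{\{f(v)\le t\}}$ shows that
\begin{equation}\label{eq:lccdf}
t\mapsto\Prob(f(V)\le t)\quad\text{is log-concave.}
\end{equation}
This consequence is standard; it is used for instance in \cite{PV}.

\section{Main Results}\label{sec:results}

Our main theorem is the spread principle for arbitrary admissible inputs. Sums of products are the case $d=1$, where the extra moment assumption is automatic.

\begin{thm}\label{thm:main}
Let $d\ge1$, and let $X_1,\dots,X_n$ be independent copies of an admissible variable $X$ with $\E X^{2d}<\infty$. Let $P$ be a nonzero polynomial with nonnegative coefficients and degree at most $d$ in each variable. Put $Z=P(\bX)$ and $Q=Q_B(Z)$. Then
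\begin{equation}\label{eq:main}
\Delta_B(Z)\ \le\ \sup_{1\le c\le B}\dtv(Z,cZ)\ \le\ C\,Q\log^2(e/Q),
\end{equation}
where $C$ depends only on $d$ and the law of $X$.
\end{thm}

The constant is explicit, and is independent of $n$, $P$ and $B$. The variable $Z$ may have atoms, so the bounds in terms of densities recalled in \S\ref{sec:earlier} need not apply to it.

For Weibull inputs and their relatives a much shorter argument gives more.

\begin{thm}\label{thm:weibull}
Suppose $(\log X_1,\dots,\log X_n)$ has a log-concave density and $P$ is multiplicatively convex. Put $Z=P(\bX)$ and $Q=Q_B(Z)$. Then
\begin{equation}\label{eq:weibull}
\Delta_B(Z)\ \le\ \sup_{1\le c\le B}\dtv(Z,cZ)\ \le\ Q\log(e/Q).
\end{equation}
\end{thm}

The logarithm of a Weibull variable with scale $\alpha$ and shape $\gamma$ has density proportional to $\exp(\gamma y-(e^y/\alpha)^\gamma)$, which is log-concave. So \eqref{eq:weibull} holds for every formula built from independent Weibull variables and positive constants by sums, products, maxima and positive powers. The parameters may differ, and a variable may be used any number of times. Gamma, inverse gamma, lognormal and Pareto inputs are covered as well.

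In both settings spread is necessary as well as sufficient, once all bases are considered. The theorems also turn limit theorems for $\log Z$ into local ones.

\begin{cor}\label{cor:equiv}
Let $Z_1,Z_2,\dots$ be as in Theorem \ref{thm:main}, with $d$ and the law of $X$ fixed, or as in Theorem \ref{thm:weibull}.
\begin{enumerate}
\item The following are equivalent: \textup{(a)} $Z_k$ spreads out; \textup{(b)} $\Delta_B(Z_k)\to0$ for every $B\ge2$; \textup{(c)} $S_B(Z_k)$ converges in distribution to Benford's law for every integer $B\ge2$.
\item Suppose $\sigma_k\to\infty$ and $(\log Z_k-a_k)/\sigma_k$ converges in distribution to a law without atoms, where $a_k,\sigma_k$ are constants. Then that law has a density, and the convergence holds in total variation.
\end{enumerate}
\end{cor}

For a plain product, part (2) is a case of Prokhorov's local limit theorem \cite{Pro}. Penrose and Peres \cite{PP} obtain local limit theorems for variables containing an independent i.i.d.\ sum that carries a positive fraction of the variance. Here no such decomposition is needed, and the limit need not be Gaussian.

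Spread can often be read off from the list of monomials. For a sum of products \eqref{eq:sop}, let $\rho(P)$ be the Euclidean distance from the origin to the convex hull of the indicator vectors of the sets $I$ with $c_I>0$.

\begin{thm}\label{thm:newton}
Let $X_1,\dots,X_n$ be independent copies of an admissible $X$, and let $P$ be a sum of products with $\rho=\rho(P)\ge1$. Then
$$Q_B(P(\bX))\ \le\ \frac{C}{\rho}\qquad\text{and}\qquad\Delta_B(P(\bX))\ \le\ \frac{C\log^2(e\rho)}{\rho},$$
where $C$ depends only on $B$ and the law of $X$.
\end{thm}

If every monomial has at least $D$ factors, then $\rho\ge D/\sqrt n$. Thus Benford's law holds in the limit whenever $D/\sqrt n\to\infty$, whatever the coefficients. This applies to the weighted count of spanning trees of connected graphs with $m\to\infty$ vertices and $o(m^2)$ edges.

For a second example, put i.i.d.\ admissible weights on the sites of $\mathbb{Z}^2$, and sum the products of the weights along all up-right paths of $N$ steps from the origin. This is the partition function of the planar directed polymer. Each path uses exactly one of the $k+1$ sites on level $k$, so $\rho^2\ge\sum_{k=1}^N1/(k+1)\to\infty$. The partition function is therefore asymptotically Benford for every admissible weight distribution.

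Our last theorem shows how far these statements can be improved. Call a sequence $Z_k>0$ a \emph{counterexample} in base $B$ if it spreads out while the distance from $\log_BZ_k$ to the integers tends to $0$ in probability. In base 10, a constant multiple of a counterexample begins with a 9 with probability tending to one.

\begin{thm}\label{thm:sharp}
Fix $B\ge2$. In each part the inputs are independent copies of $X$.
\begin{enumerate}
\item\label{it:log} \textup{(A logarithm is needed.)} There is $c_B>0$ such that for every admissible $X$ some sequence of sums of products $Z_k=P_k(\bX)$ has $Q_k=Q_B(Z_k)\to0$ and
$$\Delta_B(Z_k)\ \ge\ c_B\,Q_k\log(e/Q_k).$$
\item\label{it:sign} \textup{(Positivity is needed.)} For every admissible $X$ there are multilinear polynomials $P_k$ with real coefficients such that $|P_k(\bX)|$ is a counterexample.
\item\label{it:var} \textup{(No weaker moment suffices.)} Let $h:[1,\infty)\to[0,\infty)$ be continuous with $h(x)=o(x^2)$. Then some $X\ge1$ with $\E h(X)<\infty$ satisfies Doeblin's condition and has a counterexample consisting of sums of products.
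\item\label{it:doeblin} \textup{(Doeblin's condition cannot be dropped.)} Some two-valued $X$ has a counterexample consisting of sums of products, although $S_B(X_1\cdots X_k)$ converges in distribution to Benford's law.
\item\label{it:degree} \textup{(The bound $d$ cannot be dropped.)} Some bounded admissible $X$ has a counterexample consisting of polynomials with nonnegative coefficients.
\end{enumerate}
\end{thm}

Weibull variables are admissible, so the order $Q\log(e/Q)$ in Theorem \ref{thm:weibull} is optimal for each Weibull distribution. For general admissible inputs the worst case lies between $Q\log(e/Q)$ and $Q\log^2(e/Q)$, and we do not close this gap. We also do not know whether Corollary \ref{cor:equiv} needs the negative moment, or whether an arbitrary density could replace Doeblin's condition in it.

\section{Proofs of Main Results}\label{sec:proofs}

We first show that a variable with a log-concave distribution function is almost translation invariant wherever the logarithm of that function has small slope. This proves Theorem \ref{thm:weibull}. For general inputs we freeze everything except a log-concave piece of each one. The main task is then to show that the remaining randomness still produces enough spread.

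\subsection{Log-concave distribution functions}

\begin{lem}\label{lem:shift}
If $T$ has a log-concave distribution function $F$ and $u>0$, then
$$\dtv(T,T+u)\ \le\ \E\left[1-\frac{F(T-u)}{F(T)}\right].$$
\end{lem}

\begin{proof}
Let $m=\inf\{t:F(t)>0\}\ge-\infty$. On $(m,\infty)$ the function $\log F$ is finite and concave. So $F$ is locally Lipschitz there, and $F'=rF$ almost everywhere with $r$ nonincreasing. For almost every $t>m+u$,
$$F'(t-u)\ \ge\ r(t)F(t-u)\ =\ \frac{F(t-u)}{F(t)}F'(t).$$
We have $F(T)>0$ almost surely, $F(T-u)=0$ when $T<m+u$, and $\Prob(T=m+u)=0$. Integrating over $A\cap(m+u,\infty)$ therefore gives
$$\Prob(T+u\in A)\ \ge\ \E\left[1_A(T)\frac{F(T-u)}{F(T)}\right]$$
for every Borel set $A$. Subtract this from $\Prob(T\in A)$ and take the supremum over $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weibull}]
By \eqref{eq:lccdf}, $T=\log Z$ has a log-concave distribution function $F$. For $0<u\le\log B$ we have $F(T)-F(T-u)\le Q$. Since $\Prob(F(T)\le v)\le v$ for all $v\in[0,1]$, Lemma \ref{lem:shift} gives
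$$\dtv(T,T+u)\ \le\ \E\min\left(1,\frac{Q}{F(T)}\right)\ \le\ \int_0^1\min\left(1,\frac Qv\right)dv\ =\ Q\log(e/Q).$$
Now apply \eqref{eq:scale}.
\end{proof}

\subsection{Splitting the inputs}\label{sec:split}

Let $\cC_n$ be the class of multiplicatively convex functions on $(0,\infty)^n$ that are concave in each variable separately. It is preserved by rescaling the variables, and it contains every positive combination of monomials with exponents in $[0,1]$. A positive concave function $R$ on $(0,\infty)$ is nondecreasing, and $R(x)/x$ is nonincreasing. Hence every $R\in\cC_n$ satisfies
\begin{equation}\label{eq:growth}
\prod_i\min(1,x_i)\ \le\ \frac{R(x)}{R(1,\dots,1)}\ \le\ \prod_i\max(1,x_i).
\end{equation}

Let $X$ be admissible. After multiplying $X$ by a constant, we can choose $\varepsilon\in(0,1)$ and $\ell,\lambda\in(0,1]$ such that
$$M\ :=\ \E[X^2+X^{-\lambda}]\ <\ \infty$$
and the law of $\log X$ dominates $\varepsilon\,\nu(v)\,dv$, where
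$$\nu(v)\ =\ 30\,\ell^{-5}v^2(\ell-v)^2\,1_{[0,\ell]}(v).$$
The density $\nu$ is log-concave and has variance $\ell^2/28$. We may therefore write
\begin{equation}\label{eq:split}
\log X_i\ =\ \xi_iV_i+(1-\xi_i)W_i,
\end{equation}
where all the $\xi_i,V_i,W_i$ are independent, $\xi_i\in\{0,1\}$ has mean $\varepsilon$, and $V_i$ has density $\nu$.

Put $U_i=(\xi_i,W_i)$ and $U=(U_1,\dots,U_n)$. A subscript on $\E$ names the variables being integrated, so $\E_V$ is conditional expectation given $U$. For $R\in\cC_n$ define
$$R^\flat\ =\ \left(\E_V R(\bX)^{-\lambda}\right)^{-1/\lambda}.$$
This function of $U$ measures how small $R$ can be made by resampling only the smooth pieces $V_i$. Finally set
\begin{equation}\label{eq:delta}
\delta\ =\ \frac{\varepsilon\lambda^3\ell^2}{112\,M}.
\end{equation}
As $M\ge1$, we have $0<\delta\le\lambda\le1$.

\begin{prop}\label{prop:key}
For every $n\ge1$ and every $R\in\cC_n$,
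\begin{equation}\label{eq:key}
\E\big[(R^\flat)^\delta\big]\cdot\E\big[R(\bX)^{-\delta}\big]\ \le\ 1 .
\end{equation}
\end{prop}

Roughly speaking, if $R$ is small with noticeable probability, then for most $U$ the smooth pieces alone can make it small. The means occurring in the proof are finite and positive, by \eqref{eq:growth} and the inequality $R^\flat\le\E_VR(\bX)$.

\begin{proof}
\emph{Step 1: one variable.} Normalize so that $R(1)=1$, and put $g(y)=\log R(e^y)$. Then $g$ is convex, nondecreasing and $1$-Lipschitz, with $g(0)=0$. Let $a\in[0,1]$ be its right derivative at $0$, which is also the right derivative of $R$ at $1$. Concavity of $R$ and convexity of $g$ give
\begin{equation}\label{eq:twosides}
1\le R(x)\le1+a(x-1)\quad(x\ge1),\qquad x^a\le R(x)\le1\quad(x\le1).
\end{equation}
We show that the gain from replacing $R$ by $R^\flat$, and the loss from the fluctuations of $R$, are both controlled by $a^2$.

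For the gain, let $m$ and $\sigma^2$ be the mean and variance of $g(V)$. On $[0,\ell]$ we have $|g(v)-g(v')|\ge a|v-v'|$, so $\sigma^2\ge a^2\ell^2/28$. Also $|g(V)-m|\le1$, and $e^{-z}\ge1-z+z^2/3$ for $z\le1$. Hence
$$\E e^{-\lambda(g(V)-m)}\ \ge\ 1+\lambda^2\sigma^2/3\ \ge\ e^{\lambda^2\sigma^2/4}.$$
Thus $b=-\lambda^{-1}\log\E e^{-\lambda g(V)}$ satisfies $0\le b\le m-\lambda\sigma^2/4$. Now $R^\flat=e^b$ when $\xi=1$, and $R^\flat=R(X)$ when $\xi=0$. By Jensen's inequality,
\begin{equation}\label{eq:gain}
\E R(X)^\delta-\E(R^\flat)^\delta\ \ge\ \varepsilon(e^{\delta m}-e^{\delta b})\ \ge\ \varepsilon\delta(m-b)\ \ge\ \frac{\varepsilon\delta\lambda\ell^2a^2}{112}.
\end{equation}

For the loss, let $\psi(z)=e^z+e^{-z}-2$. Its power series shows that $\psi(\theta z)\le\theta^2\psi(z)$ for $0\le\theta\le1$. By \eqref{eq:twosides},
\begin{align*}
\psi(\lambda\log R(x))\ &\le\ \psi(\log R(x))\ =\ \frac{(R(x)-1)^2}{R(x)}\ \le\ a^2x^2&&(x\ge1),\\
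\psi(\lambda\log R(x))\ &\le\ \psi(a\lambda\log x)\ \le\ a^2\psi(\lambda\log x)\ \le\ a^2x^{-\lambda}&&(x\le1).
\end{align*}
Therefore
\begin{equation}\label{eq:loss}
\E R(X)^\delta+\E R(X)^{-\delta}-2\ =\ \E\,\psi(\delta\log R(X))\ \le\ (\delta/\lambda)^2a^2M.
\end{equation}
By \eqref{eq:delta}, the right sides of \eqref{eq:gain} and \eqref{eq:loss} are equal. So $\E(R^\flat)^\delta+\E R(X)^{-\delta}\le2$, and \eqref{eq:key} follows from the inequality of arithmetic and geometric means.

\emph{Step 2: induction.} Let $n\ge2$, and let primes denote the first $n-1$ coordinates. For $z>0$ define
$$A(U',z)\ =\ \left(\E_{V'}R(\bX',z)^{-\lambda}\right)^{-1/\lambda},\qquad\Psi(z)\ =\ \left(\E_{U'}A(U',z)^\delta\right)^{1/\delta}.$$
We claim that $\Psi\in\cC_1$. It is concave by two applications of \eqref{eq:mink}, with $p=-\lambda$ and $p=\delta$. Next fix $U'$. By \eqref{eq:split}, $\log\bX'$ is an affine function of $V'$, so $R(\bX',e^y)^{-\lambda}\prod_{i<n}\nu(V_i)$ is log-concave in $(V',y)$. By Theorem \ref{thm:prekopa}, $\log A(U',e^y)$ is convex in $y$. H\"older's inequality then shows that $\log\Psi(e^y)$ is convex, which proves the claim.

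Fix $U_n$. Apply \eqref{eq:mink} with $p=-\delta/\lambda$ to the variables $A(U',X_n)^{-\lambda}$, taking power means over $U'$ and averaging over $V_n$. Their average is $(R^\flat)^{-\lambda}$, so
$$\E_{V_n}\Psi(X_n)^{-\lambda}\ \le\ \left(\E_{U'}(R^\flat)^\delta\right)^{-\lambda/\delta}.$$
This says that $\E_{U'}(R^\flat)^\delta\le(\Psi^\flat)^\delta$. Averaging over $U_n$ and applying Step 1 to $\Psi$ gives
$$\E(R^\flat)^\delta\ \le\ \E(\Psi^\flat)^\delta\ \le\ \frac1{\E\Psi(X_n)^{-\delta}}.$$
Finally, the inductive hypothesis for $R(\cdot,z)\in\cC_{n-1}$ states that $\Psi(z)^{-\delta}\ge\E R(\bX',z)^{-\delta}$ for each $z$. Thus $\E\Psi(X_n)^{-\delta}\ge\E R(\bX)^{-\delta}$, which completes the induction.
\end{proof}

\subsection{The spread principle}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The variable $X^d$ is admissible, and as a function of $x_1^d,\dots,x_n^d$ the polynomial $P$ has all exponents in $[0,1]$. Replacing $X$ by a multiple of $X^d$, we may assume that we are in the setting of \S\ref{sec:split} with $P\in\cC_n$. We prove \eqref{eq:main} with $C=16/\delta$, and may assume $Q<1$.

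Write $T=\log Z$, $s=\log B>1/2$ and $L=\log(e/Q)$. Let $F_U$ be the conditional distribution function of $T$ given $U$. For fixed $U$ the variable $T$ is a convex function of $V$, so $F_U$ is log-concave by \eqref{eq:lccdf}.

\emph{Step 1: for most $U$, the conditional law reaches the lower tail of $T$.} Choose $t_0$ with
$$\Prob(T<t_0)\ \le\ Q\ \le\ \Prob(T\le t_0),$$
and let $R=1+e^{-t_0}P\in\cC_n$. Then $\E R(\bX)^{-\delta}\ge2^{-\delta}Q$, so Proposition \ref{prop:key} gives $\E(R^\flat)^\delta\le2^\delta/Q$. Put
$$K=2Q^{-2/\delta},\qquad D=\log K+\lambda^{-1}\log2,\qquad t_1=t_0+D,$$
and note that $1\le D\le2L/\delta$. By Markov's inequality the event $\mathcal{G}=\{R^\flat\le K\}$, which depends only on $U$, has probability at least $1-Q$.

We have $R^{-\lambda}\le1$ always, and $R(\bX)^{-\lambda}\le e^{-\lambda D}$ when $T>t_1$. On $\mathcal{G}$ it follows that
$$2e^{-\lambda D}\ =\ K^{-\lambda}\ \le\ \E_VR(\bX)^{-\lambda}\ \le\ F_U(t_1)+e^{-\lambda D}.$$
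Hence $F_U(t_1)\ge e^{-D}$ on $\mathcal{G}$.

\emph{Step 2: the slope of $\log F_U$ is small.} Let $0<u\le s$ and $t\ge t_1+s$. On $\mathcal{G}$, concavity of $\log F_U$ gives
$$1-\frac{F_U(t-u)}{F_U(t)}\ \le\ \log\frac{F_U(t)}{F_U(t-u)}\ \le\ \frac u{t-t_1}\log\frac{F_U(t)}{F_U(t_1)}\ \le\ \frac{sD}{t-t_1}.$$
Apply Lemma \ref{lem:shift} conditionally on $U$, and average. This gives
\begin{equation}\label{eq:three}
\dtv(T,T+u)\ \le\ Q+\Prob(T<t_1+s)+D\,\E\left[\frac s{T-t_1}1_{\{T\ge t_1+s\}}\right].
\end{equation}

\emph{Step 3: summing over orders of magnitude.} Each interval of length $s$ contains $T$ with probability at most $Q$. So
$$\Prob(T<t_1+s)\ \le\ Q+(D/s+2)Q\ \le\ (3+2D)Q.$$
The numbers $\pi_j=\Prob(js\le T-t_1<(j+1)s)$ are at most $Q$ and have sum at most $1$. The expectation in \eqref{eq:three} is therefore at most
$$\sum_{j\ge1}\frac{\pi_j}j\ \le\ Q\sum_{j\le1/Q}\frac1j+Q\sum_{j>1/Q}\pi_j\ \le\ Q(L+1).$$
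Altogether
$$\dtv(T,T+u)\ \le\ Q\big(4+2D+D(L+1)\big)\ \le\ 8DLQ\ \le\ 16\,\delta^{-1}QL^2 .$$
With \eqref{eq:scale}, this proves the theorem.
\end{proof}

The proof did not use that the inputs have the same law. It applies to any independent inputs for which, after rescaling, the $X_i^d$ share the parameters $\varepsilon,\ell,\lambda$ and an upper bound for $M$.

\begin{proof}[Proof of Corollary \ref{cor:equiv}]
(1) The two theorems show that (a) implies (b), and clearly (b) implies (c). Assume (c), and take $B=2^m$. The distribution functions of $\log_BZ_k\bmod1$ converge uniformly to that of the uniform law. An interval $[x,2x]$ maps to an arc of length $1/m$, so $\limsup_kQ_2(Z_k)\le1/m$. As $m$ is arbitrary, (a) follows.

(2) Let $Y_k=(\log Z_k-a_k)/\sigma_k$, and let $Y$ have the limit law. The distribution functions $F_k$ of $Y_k$ converge uniformly to the continuous distribution function of $Y$. Put $q(\eta)=\sup_t\Prob(t\le Y\le t+\eta)$, which tends to $0$ with $\eta$. Apply \eqref{eq:main} or \eqref{eq:weibull} with $B=e^{\eta\sigma_k}$, which is at least $2$ for large $k$. For an independent uniform $\Theta$ we get
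$$\limsup_k\,\dtv(Y_k,Y_k+\eta\Theta)\ \le\ Cq(\eta)\log^2(e/q(\eta)).$$
The densities $(F_k(t)-F_k(t-\eta))/\eta$ of $Y_k+\eta\Theta$ converge pointwise to that of $Y+\eta\Theta$, and hence in $L^1$ by Scheff\'e's lemma. Letting $\eta\to0$ shows that the laws of $Y_k$ are Cauchy in total variation. Their limit must be the law of $Y$. It is a total variation limit of absolutely continuous laws, so it has a density.
\end{proof}

\appendix

\section{Proof of the Criterion for Spread}

We shift the smooth pieces in a direction that increases a typical monomial but hardly changes their joint law. Perturbations of this kind are used to bound fluctuations from below by Chatterjee \cite{Ch} and Elboim \cite{El}.

\begin{proof}[Proof of Theorem \ref{thm:newton}]
We use the notation of \S\ref{sec:split}; rescaling $X$ does not change $\rho$. Let $z$ be the point of the convex hull nearest the origin, and put $w=z/|z|^2$. Then $w_i\ge0$, $|w|=1/\rho$, and $\sum_{i\in I}w_i\ge1$ whenever $c_I>0$.

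Given $(U,V)$, choose a random set $\cI$ equal to $I$ with probability $c_I\prod_{i\in I}X_i/P(\bX)$. With $T=\log P(\bX)$ and $N=\sum_{i\in\cI}w_i\xi_i$, we have
\begin{equation}\label{eq:deriv}
\sum_iw_i\frac{\partial T}{\partial V_i}\ =\ \E[N\mid U,V].
\end{equation}

We first show that $N$ is rarely small. Fix $I$ with $c_I>0$ and $i\in I$, and condition on $\cI=I$ and on $(U_j,V_j)$ for all $j\ne i$. Write $P(\bX)=\alpha+\beta X_i$, where $\alpha\ge0$ and $\beta>0$. The conditional law of $(U_i,V_i)$ is its original law reweighted in proportion to
$$\frac{(\alpha+\beta)X_i}{\alpha+\beta X_i}.$$
This weight is at most $\max(1,X_i)$, whose mean is at most $M$. It is at least $1$ when $\xi_i=1$, since then $X_i\ge1$. So $\xi_i=1$ has conditional probability at least $p=\varepsilon/M$.

Consequently, given $\cI=I$, the variables $(\xi_i)_{i\in I}$ stochastically dominate independent Bernoulli variables of mean $p$. The $w$-weighted sum of the latter has mean at least $p$ and variance at most $p/\rho^2$. By Chebyshev's inequality,
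$$\Prob(N<p/2)\ \le\ \frac4{p\rho^2}.$$

Let $A$ be an interval of length $s=\log B$. Choose a nondecreasing $C^1$ function $\chi$ with bounded derivative, $|\chi|\le s$, and $\chi'\ge1$ on $A$. The density $\nu$ vanishes at $0$ and $\ell$, and the variables $\nu'(V_i)/\nu(V_i)$ are independent with mean $0$ and variance $40/\ell^2$. By \eqref{eq:deriv}, integration by parts and the Cauchy--Schwarz inequality,
$$\frac p2\,\Prob\left(T\in A,\ N\ge\frac p2\right)\ \le\ \E[\chi'(T)N]\ =\ -\E\left[\chi(T)\sum_iw_i\frac{\nu'(V_i)}{\nu(V_i)}\right]\ \le\ \frac{s\sqrt{40}}{\ell\rho}.$$
Thus $Q_B(P(\bX))\le13s/(p\ell\rho)+4/(p\rho^2)$, which is the first bound. The second follows for large $\rho$ from Theorem \ref{thm:main}, since $q\log^2(e/q)$ increases on $(0,1/e]$. For bounded $\rho$ it follows by enlarging $C$.
\end{proof}

\section{Proofs of Sharpness}

Let $G$ be standard normal, with density $\varphi$. The first two examples are polynomials in $e^G$, which we transfer to multilinear polynomials by the following lemma.

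\begin{lem}\label{lem:simulate}
Let $X$ be admissible and let $p$ be a real polynomial in one variable. There are multilinear polynomials $P_n$ with $P_n(\bX)\to p(e^G)$ in distribution. If $p$ has nonnegative coefficients, then so does $P_n$ for large $n$.
\end{lem}

\begin{proof}
Put $\zeta_i=(X_i-\E X)/\sqrt{n\Var X}$. Replace each monomial $x^t$ of $p$ by $e^{t^2/2}\prod_{i\le n}(1+t\zeta_i)$, which has nonnegative coefficients in the $X_i$ for large $n$. Finite variance gives $\max_i|\zeta_i|\to0$ and $\sum_i\zeta_i^2\to1$ in probability. So this expression equals $\exp(t\sum_i\zeta_i)$ times a factor tending to $1$ in probability. The central limit theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}\eqref{it:log}]
We make the density of $\log Z$ a sawtooth with $J$ teeth of comparable height, all in phase modulo $\log B$. Constants below depend only on $B$, and error terms are uniform in $j$ as $J\to\infty$.

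For $0\le j<J$ put $N_j=2^{J+j}$, so that $N_0+\sum_{k<j}N_k=N_j$. Let $y_j$ be an integer multiple of $(\log B)/N_j$ nearest to $-\sqrt{2(J-j)\log2}$. For large $J$,
\begin{equation}\label{eq:yj}
y_{j+1}-y_j\ \ge\ c/\sqrt J,\qquad\varphi(y_j)\ =\ (1+o(1))\,2^{j-J}/\sqrt{2\pi}.
\end{equation}
Define
$$p(x)\ =\ x^{N_0}\prod_{j<J}\left(1+e^{-N_jy_j}x^{N_j}\right),\qquad f(y)\ =\ \log p(e^y).$$
With $\Lambda(u)=e^u/(1+e^u)$, we have $f'(y)=N_0+\sum_jN_j\Lambda(N_j(y-y_j))$.

The density of $f(G)$ at $f(y)$ is $\varphi(y)/f'(y)$. For $y<y_0$ we have $\varphi\le C2^{-J}$ and $f'\ge N_0$. For $y_j\le y<y_{j+1}$, where $y_J=\infty$, we have $\varphi\le C2^{j-J}$ and $f'\ge N_j/2$. Hence
\begin{equation}\label{eq:Qsaw}
Q_B(p(e^G))\ \le\ C4^{-J}.
\end{equation}

Let $\tau=2\pi/\log B$. Integration by parts gives
$$i\tau\,\E e^{i\tau f(G)}\ =\ \int e^{i\tau f}\frac{\varphi f''}{(f')^2}\,dy-\int e^{i\tau f}\frac{\varphi'}{f'}\,dy .$$
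A second integration by parts bounds the last integral by $1/\tau$ times the total variation of $\varphi'/(f')^2$. This is $O(4^{-J})$, because $1/(f')^2$ is positive, monotone and at most $4^{-J}$. The first integral is $\sum_jH_j$, where, with $y=y_j+u/N_j$,
$$H_j\ =\ \frac1{N_j}\int e^{i\tau f(y)}\varphi(y)\,\Lambda'(u)\left(\frac{N_j}{f'(y)}\right)^2du .$$
As $N_j/f'\le2^J$, the range $|u|>3J$ contributes $O(2^Je^{-3J})=o(4^{-J})$. For $|u|\le3J$ and $k\ne j$, \eqref{eq:yj} gives $N_k|y-y_k|\ge c2^J/\sqrt J$. So, uniformly in this range,
\begin{gather*}
f(y)\ =\ \Big(N_jy_j-\sum_{k<j}N_ky_k\Big)+u+\log(1+e^u)+o(1),\\
f'(y)/N_j\ =\ 1+\Lambda(u)+o(1),\qquad\varphi(y)\ =\ (1+o(1))\varphi(y_j).
\end{gather*}
The term in large parentheses is an integer multiple of $\log B$. Therefore $H_j=4^{-J}(\kappa/\sqrt{2\pi}+o(1))$, where, on substituting $x=e^u$ and then $v=4(x+x^2)$,
$$\kappa\ =\ \int_0^\infty\frac{(x+x^2)^{i\tau}}{(1+2x)^2}\,dx\ =\ 4^{-1-i\tau}\int_0^\infty\frac{v^{i\tau}\,dv}{(1+v)^{3/2}}\ =\ \frac{\Gamma(1+i\tau)\,\Gamma(\frac12-i\tau)}{4^{1+i\tau}\,\Gamma(\frac32)} .$$
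The Gamma function has no zeros, so $|\E e^{i\tau f(G)}|\ge cJ4^{-J}$ for large $J$.

The variable $p(e^G)$ is positive and has no atoms, so both $Q_B$ and this Fourier coefficient converge along the approximations of Lemma \ref{lem:simulate}. With \eqref{eq:Qsaw}, we obtain for each large $J$ a sum of products $Z$ with
$$Q_B(Z)\ \le\ C4^{-J},\qquad\Delta_B(Z)\ \ge\ \tfrac12|\E Z^{i\tau}|\ \ge\ cJ4^{-J}.$$
Since $q\log(e/q)$ increases on $(0,1]$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}\eqref{it:sign}]
For large $k$, choose disjoint compact intervals $A_1,\dots,A_k$, each containing $e^G$ with probability $1/(k+1)$. By the Weierstrass theorem some real polynomial $p$ has $|p-B^j|<1/k$ on $A_j$ for every $j$. By Lemma \ref{lem:simulate} there is a multilinear $P_k$ with
$$\Prob\big(|P_k(\bX)-B^j|<1/k\big)\ >\ \frac1{k+2}\qquad(1\le j\le k).$$
Adding a small constant, we may also assume $P_k(\bX)\ne0$ almost surely. These $k$ neighborhoods are disjoint and have total probability tending to $1$. An interval $[x,Bx]$ meets at most two of them, so $Q_B(|P_k(\bX)|)\le4/(k+2)$.
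\end{proof}

In the remaining examples, $\log_BZ_k$ is a binomial variable whose variance tends to infinity, plus an error tending to $0$ in probability. Any such sequence is a counterexample.

\begin{proof}[Proof of Theorem \ref{thm:sharp}\eqref{it:var}]
Start with $x_0=2$ and $m_0=1$. For $k\ge1$ choose $x_k>x_{k-1}$ so large that $m_k=k^2x_{k-1}^2/x_k^2$ satisfies $m_k\le4^{-k}m_{k-1}$ and $m_kh(x_k)\le2^{-k}$. Let $X=x_k$ with probability $m_k$ for $k\ge1$, and let $X$ be uniform on $[1,2]$ otherwise. Then $X$ satisfies Doeblin's condition and $\E h(X)<\infty$. Put $n=\lceil k/m_k\rceil$ and
$$Y_k\ =\ \prod_{i\le n}\big(1+(B-1)X_i/x_k\big).$$
Some $X_i$ exceeds $x_k$ with probability at most $n\sum_{j>k}m_j\le k4^{-k}$. The factors with $X_i=x_k$ contribute to $\log_BY_k$ a binomial variable of variance at least $3k/4$. The factors with $X_i\le x_{k-1}$ contribute
$$E_k\ =\ \sum_{i\le n}1_{\{X_i\le x_{k-1}\}}\log_B\big(1+(B-1)X_i/x_k\big),$$
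and $\Var E_k=O(nx_{k-1}^2/x_k^2)=O(1/k)$. So $Z_k=B^{-\E E_k}Y_k$ is a counterexample.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}\eqref{it:doeblin} and \eqref{it:degree}]
For \eqref{it:doeblin}, take $b>B$ with $\log_Bb$ irrational, and let $X$ be uniform on $\{1,b\}$. The Fourier coefficients of $\log_B(X_1\cdots X_k)$ modulo 1 are $((1+e^{2\pi im\log_Bb})/2)^k$, which tend to $0$ for $m\ne0$. Now put $c=(b-B)/(B-1)>0$, so that $(c+b)/(c+1)=B$. For
$$Z_k\ =\ \prod_{i\le k}\frac{c+X_i}{c+1},$$
the variable $\log_BZ_k$ is binomial with parameters $k$ and $1/2$.

For \eqref{it:degree}, let $X=3$ with probability $1/2$, and let $X$ be uniform on $[1,2]$ otherwise. For
$$Z_k\ =\ \prod_{i\le k}\big(1+(B-1)(X_i/3)^k\big),$$
the variable $\log_BZ_k$ differs by $O(k(2/3)^k)$ from the number of $i\le k$ with $X_i=3$.
\end{proof}

\end{document}
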